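# A Short Convergence Proof for a Non-monotone Self-adaptive Trust Region Method with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We give a short, self-contained proof of the global convergence theorem for the non-monotone trust region method of Yang and Zhou. If the objective is twice continuously differentiable, the initial level set is bounded and the acceptance threshold is positive, then the method either stops at a stationary point or satisfies $\liminf\|g_k\|=0$. One Taylor estimate bounds the step-sizes from below, and the gradients then tend to zero just before the iterates whose function values approach their upper limit. The proof needs no convergence of the function values, no decreasing merit function and no summation. An example shows that the threshold cannot be zero.

**Keywords-** *Armijo-type line search, global convergence, non-monotone strategy, trust region method, upper limit*

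## I. INTRODUCTION

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

with $f:R^n\to R$ of class $C^2$. At an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The norm is Euclidean.

A non-monotone method compares a trial value of $f$ with a reference value that may exceed $f_k$. In 1986, Grippo et al. [2] used

$$f_{l(k)}=\max_{0\le j\le m_k}f_{k-j},$$

where $m_0=0$ and $0\le m_k\le\min\{m_{k-1}+1,M\}$ for a fixed integer $M\ge0$. In 2012, Ahookhosh et al. [3] used

$$D_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad \eta_k\in[\eta_{\min},\eta_{\max}]\subset[0,1). \tag{2}$$

In 2015, Yang and Zhou [1] combined (2) with a scalar Hessian approximation, the adaptive radius of Sang and Sun [4], and a line search after each rejected step. Their main result [1, Theorem 3.10] is that $\liminf\|g_k\|=0$ under the boundedness assumptions (H1)–(H3) recalled below.

Their analysis contains eight lemmas and a corollary, and five of the lemmas refer to other papers for all or part of their proofs. It includes the monotonicity of $\{f_{l(k)}\}$ and the identity

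$$\lim_{k\to\infty}f_{l(k)}=\lim_{k\to\infty}f_k, \tag{3}$$

whose classical proof is a backward induction through the memory window [2]. Identity (3) is also used in the trust region analysis of Ahookhosh and Ghaderi [5, Lemma 7]. The simplified line search theory of Grapiglia and Sachs likewise invokes it for reference values of this type [6, Corollary 3.2].

There are known ways around (3). Dai [7] and Cartis et al. [8] accumulate the decrease of a line search method over successive memory windows. For direct search, Ding et al. [9] construct a decreasing merit function from corrected past values. These arguments also give rates or complexity bounds. They concern other algorithms, and to use them here one would first have to control the adaptive radius.

Our proof requires neither (3) nor any accumulation of decreases. It rests on one observation: when $f_{k+1}$ is close to $\limsup f_j$ and $k$ is large, $f_{k+1}$ cannot be much smaller than $D_k$, so $g_k$ must be small.

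The tools are familiar. The principle that short steps are never rejected, so that step-sizes stay away from zero, is standard for line searches [10] and trust regions [11, Chapter 6]. Taking upper limits is a common device for inequalities with a delayed maximum; see [12] for such inequalities in asynchronous optimization. Our contribution is to show that these two tools suffice for the whole theorem.

Section II recalls the method and writes it as a gradient iteration. Section III contains the proof, and Section IV summarizes what has been removed.

## II. THE NON-MONOTONE ADAPTIVE TRUST REGION METHOD WITH LINE SEARCH

The trial step $d_k$ of [1] solves

$$\min\ q_k(d)=f_k+g_k^Td+\tfrac12\gamma_k\|d\|^2\qquad s.t.\quad\|d\|\le\Delta_k, \tag{4}$$

and it is judged by the ratio

$$\rho_k=\frac{D_k-f(x_k+d_k)}{Pred_k},\qquad Pred_k=q_k(0)-q_k(d_k).$$

**Algorithm 2.1** (Yang and Zhou [1])

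**Step 1.** Choose $x_0\in R^n$, positive numbers $\Delta_0,\delta,\sigma$, numbers $\beta,\zeta,\varepsilon\in(0,1)$, $0<c_2<1<c_1$ and $0<\mu_1<\mu_2<1$. Put $k=0$ and $\gamma_0=\theta_0=1$.

**Step 2.** Stop if $g_k=0$.

**Step 3.** Find $d_k$ from (4), and evaluate $D_k$ and $\rho_k$.

**Step 4.** If $\rho_k<\mu_1$, go to Step 5. Otherwise put $x_{k+1}=x_k+d_k$, take $\theta_{k+1}=c_1\theta_k$ if $\rho_k>\mu_2$ and $\theta_{k+1}=\theta_k$ if not, and go to Step 6.

**Step 5.** Let $\alpha_k$ be the first $\alpha$ in $1,\beta,\beta^2,\ldots$ with

$$f(x_k+\alpha d_k)\le D_k+\zeta\alpha g_k^Td_k.$$

Put $x_{k+1}=x_k+\alpha_kd_k$ and $\theta_{k+1}=c_2\theta_k$.

**Step 6.** Let $\varphi=f_k-f_{k+1}+g_{k+1}^Td_k$. Put $\gamma_{k+1}=2\varphi/\|d_k\|^2$ if $\varphi>0$, and $\gamma_{k+1}=2\delta/\|d_k\|^2$ otherwise. Reset $\gamma_{k+1}$ to $\sigma$ if it lies outside $(\varepsilon,1/\varepsilon)$. Put $\Delta_{k+1}=\theta_{k+1}\|g_{k+1}\|/\gamma_{k+1}$, increase $k$ by one and return to Step 2.

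Let $a=\min\{\varepsilon,\sigma\}<1$ and $b=\max\{1/\varepsilon,\sigma\}>1$. Step 6 and (2) give

$$a\le\gamma_k\le b,\qquad f_k\le D_k\le\max_{0\le j\le m_k}f_{k-j}. \tag{5}$$

Completing the square in (4) shows that $d_k$ is the projection of $-g_k/\gamma_k$ onto the ball $\|d\|\le\Delta_k$. Hence $d_k=-h_kg_k$ with $h_k=\min\{1/\gamma_k,\Delta_k/\|g_k\|\}>0$, and

$$h_k=\frac{\min\{1,\theta_k\}}{\gamma_k}\qquad(k\ge1). \tag{6}$$

Since $Pred_k=h_k(1-\frac12\gamma_kh_k)\|g_k\|^2$ and $0<\gamma_kh_k\le1$, we have

$$\tfrac12h_k\|g_k\|^2\le Pred_k\le h_k\|g_k\|^2. \tag{7}$$

Thus every iteration has the form $x_{k+1}=x_k-t_kg_k$. In Step 4, $t_k=h_k$. In Step 5, $t_k$ is the first $t$ in $h_k,\beta h_k,\beta^2h_k,\ldots$ with

$$f(x_k-tg_k)\le D_k-\zeta t\|g_k\|^2. \tag{8}$$

## III. CONVERGENCE ANALYSIS

Besides $f\in C^2$, we use one assumption.

**(H1)** The set $L=\{x\in R^n: f(x)\le f_0\}$ is bounded.

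Since $L$ is closed, it is compact. The other two assumptions of [1] are bounds on $\nabla^2f$ over $L$ (H2) and on $\gamma_k$ (H3). Both hold automatically, by compactness and (5).

**Lemma 3.1.** Algorithm 2.1 is well defined, its iterates lie in $L$, and with $\kappa=\min\{\mu_1/2,\zeta\}$ every iteration satisfies

$$f_{k+1}\le D_k-\kappa t_k\|g_k\|^2. \tag{9}$$

**Proof.** The function $t\mapsto f(x_k-tg_k)$ has value $f_k\le D_k$ and slope $-\|g_k\|^2<-\zeta\|g_k\|^2$ at $t=0$. So (8) holds for all small $t>0$, and Step 5 terminates. Inequality (9) follows from $\rho_k\ge\mu_1$ and (7) in Step 4, and from (8) in Step 5. By (9) and (5), $f_{k+1}\le\max_{j\le k}f_j$, so $f_k\le f_0$ by induction. ∎

**Lemma 3.2.** Under (H1), there is $t_*>0$ such that $t_k\ge t_*$ at every iteration $k\ge1$.

**Proof.** Let $K>0$ bound $\|\nabla^2f\|$ on the compact set $\{x-t\nabla f(x):x\in L,\ 0\le t\le1\}$. Put $\nu=\max\{\mu_1,\zeta\}<1$ and $\tau=\min\{1,2(1-\nu)/K\}$. For $0<t\le\tau$, Taylor's theorem and (5) give

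$$f(x_k-tg_k)\le f_k-t\left(1-\tfrac12Kt\right)\|g_k\|^2\le D_k-\nu t\|g_k\|^2.$$

So neither test rejects a step-size $t\le\tau$: such a $t$ satisfies (8), and by (7) we have $\rho_k\ge\mu_1$ whenever $h_k\le\tau$.

For $k\ge1$, therefore, $\theta_k$ is reduced only if $h_k>\tau$. In that case (6) gives $\theta_{k+1}=c_2\theta_k\ge c_2\gamma_kh_k>c_2a\tau$. Since also $\theta_1\ge c_2>c_2a\tau$, induction yields $\theta_k>c_2a\tau$ for all $k\ge1$. As $c_2a\tau<1$, (6) now gives $h_k\ge c_2a\tau/b$.

Finally, either $t_k=h_k$, or $t_k/\beta$ failed (8) and so $t_k>\beta\tau$. We may take $t_*=\tau\min\{c_2a/b,\beta\}$. ∎

**Theorem 3.3.** Let $f\in C^2(R^n)$ satisfy (H1). Then Algorithm 2.1, in which $\mu_1>0$, either stops at a stationary point or generates an infinite sequence with

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Suppose that the algorithm does not stop. The number $\ell=\limsup_{k\to\infty}f_k$ is finite, because the iterates lie in the compact set $L$. By Lemma 3.2, (9) and (5), for $k>M$,

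$$\kappa t_*\|g_k\|^2\le D_k-f_{k+1}\le\sup_{j\ge k-M}f_j-f_{k+1}. \tag{10}$$

By the definition of the upper limit, the supremum tends to $\ell$, and $f_{k+1}\to\ell$ along a subsequence. Along that subsequence the right side of (10) tends to zero, and hence so does $g_k$. ∎

This proves [1, Theorem 3.10]. The two remarks below concern its hypotheses and are not part of the proof.

**Remark 3.4.** The introduction of [1] takes $\mu_1$ to be positive, and the proof there relies on this, although the parameter list of the algorithm also admits $\mu_1=0$. For that value the theorem is false.

Take $f(x)=x^2$ on $R$, with $x_0=1$, $\Delta_0=2$, $\varepsilon=\frac12$, $\sigma=1$ and $\mu_1=0$. Suppose that $x_k=\pm1$, $\gamma_k=\theta_k=D_k=1$ and $\Delta_k=2$, as is the case for $k=0$. Then $d_k=-2x_k$ and $\rho_k=0$, so $x_{k+1}=-x_k$ and $\theta_{k+1}=1$. Step 6 finds $\varphi=4$ and $\gamma_{k+1}=2=1/\varepsilon$, resets $\gamma_{k+1}$ to $1$, and puts $\Delta_{k+1}=2$. All function values so far equal $1$, so $D_{k+1}=1$. Hence $|g_k|=2$ for every $k$, although (H1)–(H3) hold.

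**Remark 3.5.** The reference values enter the proof only through (5), so the restrictions $\eta_{\max}<1$ and $m_k\le m_{k-1}+1$ are never used. The memory may even be unbounded. Theorem 3.3 holds for any $D_k$ satisfying (5) with $0\le m_k\le k$ and $k-m_k\to\infty$: replace $M$ by $m_k$ in (10).

## IV. CONCLUSIONS

For a $C^2$ objective with a bounded initial level set and a positive acceptance threshold, the convergence theorem of [1] follows from one Taylor estimate and inequality (10). The monotonicity of $\{f_{l(k)}\}$, identity (3), the existence of infinitely many successful iterations and the summability of $D_k-f_{k+1}$ are all unnecessary. The argument also proves the positive lower bound on $\theta_k$, which the last step of the proof in [1] asserts without a derivation.
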